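# Uniform Convergence Rates for Additive Projections Can Be Slower Than Stone's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive fit to a nonadditive regression estimates a least squares projection. This paper shows that such a projection can be harder to estimate uniformly, by a power of the sample size, than an additive regression of the same smoothness. The data are i.i.d. with a bounded response. There are $L$ blocks of regressors, each uniform on $[0,1]^d$, whose joint distribution dominates $c$ times the uniform one, and the components have Hölder smoothness $s=\alpha d$. The minimax uniform rate for the projection is $n^{-e+o(1)}$, where
$$e=\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{\alpha^2}{\alpha+\gamma}\Big\}.$$
The number $\gamma\in[0,1/2)$ is determined by an explicit extremal problem in $\mathbb R^L$ and is positive exactly when $c<(L-2)/(L-1)$. Stone's exponent is therefore unattainable exactly when $2\alpha^2<\gamma$. It is restored if the regression is additive or the density is also bounded above. In the same model, the paper finds the minimax exponent for mean-square continuous linear functionals of a component. It also gives a lower bound, at every smoothness level, on the worst-case uniform bias of additive power series and splines of sufficient degree.

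**Keywords:** Additive models, misspecification, minimax lower bounds, uniform convergence, series estimators.

## 1. Introduction

Additive models are often fitted without any belief that the regression is additive. The target is then the projection of $y$ on the additive functions of the regressors $q$. Stone (1985) and Newey (1991) develop their theory for this target, and their mean-square rates are the same whether or not it equals $E[y|q]$.

For uniform convergence, Newey (1991, Theorem 4.2) obtains a rate that, as he notes, falls short of the bound of Stone (1982). His general condition on the design, Assumption 3.4, is one-sided: the distribution of $q$ must dominate a multiple of a reference distribution. The gap has since been closed for spline and wavelet estimators of conditional expectations when the density is bounded on both sides; see Huang (2003), Belloni et al. (2015), and Chen and Christensen (2015).

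This paper shows that for projections under the one-sided condition, part of the gap cannot be closed by any estimator. For i.i.d. data, bounded $y$, and uniform marginals, the minimax exponents in the uniform norm are as follows, where $\alpha$ is the smoothness of a component divided by its dimension.

| Target | Joint density | Exponent |
|---|---|---|
| Additive regression | at least $c$ | $\alpha/(2\alpha+1)$ |
| Additive projection | at least $c$, bounded above | $\alpha/(2\alpha+1)$ |
| Additive projection | at least $c$ | $\min\{\alpha/(2\alpha+1),\ \alpha^2/(\alpha+\gamma)\}$ |

The number $\gamma=\gamma(c,L)$ is zero for two components, and tends to $1/2$ as the number of components grows, for any fixed $c<1$. The exponent can thus depend on the number of components, which additivity is meant to prevent, and on the numerical value of the density bound. For example, take three Lipschitz components of four variables each and $c=0.09$. The regression can be estimated at rate $n^{-1/6}$, up to a logarithm, while the minimax rate for the projection is slower than $n^{-1/8}$.

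The loss for all estimators occurs only when $\alpha<1/2$. For least squares series estimators, the same $\gamma$ inflates the worst-case bias at every smoothness level.

Two constructions give the lower bound. The first is a design under which a tall, smooth additive function has bounded conditional expectations given each block. The second links that function to $y$ through a long chain of fine-scale correlations. Its sign can be learned only from a correspondingly long chain of near ties in the sample, and such chains are unlikely to occur.

The results are related to several lines of work. Mammen, Linton, and Nielsen (1999) and Horowitz and Mammen (2004) obtain one-dimensional pointwise behavior for additive components under regular designs. Wahl (2014) allows much more general designs, for mean-square loss in a correctly specified model. The device of undersmoothing and then smoothing again, used below, is taken from the last two papers. Ferrere, Gamboa, and Loubes (2026) give minimax rates in prediction loss for additive regression with unknown dependent designs, and Maran and Szepesvári (2026) study how the design affects Lebesgue constants of least squares. Feshchenko (2016) shows that sums of marginal subspaces are complemented in $L^p$ under a contraction condition of the type $(L-1)(1-c)<1$. Theorem 4.3 below locates the critical $p$ for the least squares projection when that condition fails.

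The methods also have antecedents. Lower bounds from mixtures over random signs follow Robins et al. (2009), and Aronow and Lopatto (2026) and Hou and Li (2026) give recent bounds for other targets under rough designs. The critical $p$ is analogous to the exponent of Meyers (1963) for elliptic equations. Lemma 7.2 is an $L^p$ dissipativity argument of the kind in Cialdea and Maz'ya (2005), and Lemma 7.3 was suggested by the staircase laminates of Faraco (2003).

## 2. Projections and Series Estimators

Let $q=(q_1,\dots,q_L)$, where $L\ge2$ and each block $q_\ell$ takes values in $X=[0,1]^d$. Let $\lambda$ and $\Lambda$ be the uniform distributions on $X$ and $X^L$, and let $x^*$ be the center of $X$. Integrals with no measure shown are with respect to $\lambda$. For a vector $g=(g_1,\dots,g_L)$ of functions on $X$, write
$$g_+(q)=\sum_\ell g_\ell(q_\ell),\qquad \langle g,g'\rangle=\sum_\ell\int g_\ell g'_\ell,\qquad \|g\|_p^p=\sum_\ell\int|g_\ell|^p,$$
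and let $\|g\|_\infty$ be the largest supremum norm of a component. Call $g$ *centered* if each $\int g_\ell=0$. When a single function $F$ is used as a vector, it stands for $(F,\dots,F)$.

The additive projection of $y$ is the function $\mu+h_+$, with $h$ centered, that minimizes $E[(y-\mu-h_+(q))^2]$. It exists and is unique under the conditions of Section 3. For centered $g$, integrating out all blocks but one gives
$$\|g\|_\infty\le\sup|g_+|\le L\|g\|_\infty .$$
It therefore makes no difference whether uniform error is measured for the components or for their sum.

A series estimator regresses $y$ on the additive functions whose components lie in a space $\mathcal S_K$ of dimension at most $K$. Let $h^K$ denote the centered components of the corresponding population projection. Then $h^K-h$ is the approximation bias of the estimator.

## 3. Regularity Conditions

Fix $c\in(0,1)$, $s>0$, and $B>0$, and put $\alpha=s/d$. The distribution $P$ of $q$ will be called the design.

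**Assumption 3.1:** $(y_i,q_i)$, $i=1,\dots,n$, are i.i.d., and $|y_i|\le1$.

**Assumption 3.2:** Each block $q_\ell$ has distribution $\lambda$, and $P\ge c\Lambda$.

The second part of Assumption 3.2 is the domination condition of Newey (1991, Assumption 3.4), with uniform reference distribution. Independence, boundedness, and uniform marginals only strengthen the lower bounds. They are restrictions for the upper bounds.

Let $|g|_s$ be the Hölder norm of order $s$. It bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest of these.

**Assumption 3.3:** $|h_\ell|_s\le B$ for each $\ell$.

No smoothness is imposed on the design or on the nonadditive part of $E[y|q]$.

Define the operator $\Gamma=\Gamma_P$ by $(\Gamma g)_\ell=E[g_+(q)\,|\,q_\ell]$. Under Assumption 3.2 it preserves centering, has norm at most $L$ in every $L^p$, and satisfies $\langle\Gamma g,g'\rangle=E[g_+g'_+]$. Hence, for centered $g$,
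$$c\|g\|_2^2\le\langle\Gamma g,g\rangle\le L\|g\|_2^2. \tag{3.1}$$
It follows that $\mu=E[y]$ and that $h$ is the unique centered solution of
$$(\Gamma h)_\ell=E[y|q_\ell]-\mu,\qquad \ell=1,\dots,L. \tag{3.2}$$

To define $\gamma$, write $a^{\langle t\rangle}=|a|^t\operatorname{sgn}(a)$, and for $2\le p<\infty$ let
$$\eta(p)=\max_{a\in\mathbb R^L\setminus\{0\}}\ \frac{-\big(\sum_\ell a_\ell\big)\big(\sum_\ell a_\ell^{\langle p-1\rangle}\big)}{\sum_\ell|a_\ell|^p}. \tag{3.3}$$
By Lemma 7.1, $\eta=0$ if $L=2$, while for $L\ge3$ it increases continuously and strictly from $\eta(2)=0$ toward $L-2$. If $c<(L-2)/(L-1)$, define $\gamma\in(0,1/2)$ by
$$\eta(1/\gamma)=\frac c{1-c}. \tag{3.4}$$
Otherwise put $\gamma=0$. In either case, $(1-c)\eta(p)<c$ when $1/p>\gamma$, and $(1-c)\eta(p)>c$ when $1/p<\gamma$.

## 4. Convergence Rates

Let
$$R_n=\inf_{\hat h}\ \sup\ E\|\hat h-h\|_\infty ,$$
where the infimum is over all estimators and the supremum is over all distributions satisfying Assumptions 3.1–3.3. The main result is the following.

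**Theorem 4.1:** *$R_n=n^{-e+o(1)}$, where*
$$e=\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{\alpha^2}{\alpha+\gamma}\Big\}.$$
*The same is true for the loss $|\hat h_1(x^*)-h_1(x^*)|$, and if the designs are required to have densities.*

The second term is the smaller one exactly when $2\alpha^2<\gamma$. To see its origin, consider estimating a component on a grid of $N$ cells. Besides the usual errors $N^{-\alpha}$ and $(N/n)^{1/2}$, there is a third, of order $N^\gamma n^{-\alpha}$. Features of $h$ finer than the spacing of the data have size $n^{-\alpha}$, and dependence among the blocks can amplify their effect by $N^\gamma$.

For the example in the Introduction, take $L=3$ and $a=(1,-0.65,-0.65)$ in (3.3). This gives $\eta(4)>0.0996>0.09/0.91$, so $\gamma>1/4$ when $c=0.09$. With $\alpha=1/4$ it follows that $e<1/8$.

The loss requires both misspecification and the absence of an upper bound on the density.

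**Theorem 4.2:** *The minimax uniform risk is $n^{-\alpha/(2\alpha+1)+o(1)}$ if either of the following is added to Assumptions 3.1–3.3: a) $E[y|q]=\mu+h_+(q)$; or b) $P\le\bar C\Lambda$ for a fixed $\bar C\ge1$. In case a) the risk is $O((\log n/n)^{\alpha/(2\alpha+1)})$.*

The number $1/\gamma$ also has a meaning that does not involve sampling. It is the critical integrability exponent of the additive projection.

**Theorem 4.3:** *Let $2\le p<\infty$. If $1/p>\gamma$, there is $C$ such that $\|h\|_p\le C(E|y|^p)^{1/p}$ whenever Assumption 3.2 holds. If $1/p<\gamma$, then $\|h\|_p$ is unbounded over distributions satisfying Assumptions 3.1 and 3.2.*

As usual for minimax results, the least favorable distributions in Theorem 4.1 change with $n$. The factors $n^{o(1)}$ are not determined here.

## 5. Mean-Square Continuous Functionals

Consider $A(h)=\int wh_1$, where $w\in L^2(\lambda)$ is known. By (3.1) this functional is mean-square continuous. After integration by parts, the weighted average derivatives in Newey (1991, Theorem 7.4) have this form.

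His $\sqrt n$-consistency results require $\sqrt nK^{-\alpha}\to0$, which cannot hold with $K\le n$ terms if $\alpha<1/2$. In that range, no estimator improves by a power of $n$ on the bias bound $n^{-\alpha}$ of a series with $n$ terms.

**Theorem 5.1:** *If $w$ is not almost everywhere constant, the minimax absolute risk for $A(h)$ under Assumptions 3.1–3.3 is $n^{-\min\{1/2,\alpha\}+o(1)}$. This remains true if the design must have a density with values in $[c,2-c]$.*

The lower bound thus holds under the two-sided condition of Newey (1991, Assumption 6.0), for densities arbitrarily close to uniform. With a single uniform block, $A(h)$ would be estimable by a sample mean for every $\alpha$, so the difficulty comes entirely from dependence between blocks. For related functionals in which one nuisance function has no smoothness, the bound of Robins et al. (2009) has exponent $2\alpha/(2\alpha+1)$. When $\alpha<1/2$, the rate here is slower than that.

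## 6. Power Series and Splines

The next result concerns the series estimator itself, with no restriction on $\alpha$.

**Assumption 6.1:** $\mathcal S_K$ is a space of bounded functions on $X$ that contains the constants and has dimension at most $K$. For some integer $m\ge d/2$, some $C$, and all $g$ in the Sobolev space $H^m$,
$$\inf_{v\in\mathcal S_K}\|g-v\|_2\le CK^{-m/d}\|g\|_{H^m}.$$

This is the standard approximation property of power series, and of tensor product splines of degree at least $m-1$ with evenly spaced knots.

**Theorem 6.1:** *Suppose that Assumption 6.1 holds and $\gamma>0$. For every $\epsilon>0$ and all large $K$, there is a distribution satisfying Assumptions 3.1–3.3, with $E[y|q]$ additive, for which*
$$\|h^K-h\|_\infty\ge K^{\gamma-\alpha-\epsilon}.$$

For splines of sufficient degree, the bias term in the uniform rate of Newey (1991) is $K^{1-\alpha}$, and Newey (1997) reduces it to $K^{1/2-\alpha}$. When $L\ge3$, $\gamma\to1/2$ as $c\to0$. Thus no smaller exponent than $1/2-\alpha$ is valid uniformly over Assumption 3.2 for every $c$, even with three scalar regressors.

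## 7. Proofs of Theorems

Throughout, $C$ is a positive constant that may change from line to line. It may depend on the model constants and on fixed parameters such as $p$, $k$, and $r$, but not on $n$, $K$, $N$, or $J$. A grid is a partition of a cube into congruent cubes, called cells.

**Lemma 7.1:** *If $L=2$ then $\eta=0$. If $L\ge3$ then $\eta$ is continuous and strictly increasing, with $\eta(2)=0$ and $\eta(p)\to L-2$ as $p\to\infty$. Also $\gamma\to1/2$ as $c\to0$ with $L\ge3$ fixed, and as $L\to\infty$ with $c$ fixed.*

**Proof:** Let $\mathbf 1$ be the vector of ones. Differentiating the $\ell_p$ norm, uniformly on its unit sphere, gives
$$\eta(p)=\lim_{t\downarrow0}t^{-1}\log\|I-t\mathbf 1\mathbf 1'\|_{p\to p}.$$
By the Riesz convexity theorem, the logarithm of this norm is convex in $1/p$. For small $t$ the norm is $1$ at $p=2$ and $1+(L-2)t$ at $p=\infty$. So $\eta$ is convex in $1/p$ and $\eta(p)\le(1-2/p)(L-2)$. A vector with sum zero shows that $\eta\ge0$.

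Taking $a=(1,-t,\dots,-t)$ gives
$$\eta(p)\ge\frac{\{(L-1)t-1\}\{1-(L-1)t^{p-1}\}}{1+(L-1)t^p}. \tag{7.1}$$
If $L\ge3$ and $p>2$, this is positive for $t$ slightly above $1/(L-1)$. Positivity, convexity, and the upper bound imply continuity and strict monotonicity. Letting $p\to\infty$ and then $t\uparrow1$ gives the limit $L-2$.

The claim for $c\to0$ now follows from (3.4). For fixed $p>2$, the choice $t^{p-1}=1/\{2(L-1)\}$ makes (7.1) diverge as $L\to\infty$, which gives the last claim. ∎

For a grid on $X$, let $\mathcal Z$ be the space of centered vectors that are constant on cells. Let $M$ be the orthogonal projection on $\mathcal Z$, which averages over cells and then centers.

**Lemma 7.2:** *Suppose that Assumption 3.2 holds, $2\le p<\infty$, and either $1/p>\gamma$ or $P\le\bar C\Lambda$. Then, with $C$ independent of the grid and the design,*
$$\|z\|_p\le C\|M\Gamma z\|_p\qquad\text{for all }z\in\mathcal Z. \tag{7.2}$$

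**Proof:** Write $P=c\Lambda+(1-c)Q$, where $Q$ has uniform marginals. Let $g_\ell=z_\ell^{\langle p-1\rangle}$. Since $\Gamma z$ is centered and $g$ is constant on cells, $\langle M\Gamma z,g\rangle=E[z_+g_+]$.

Under $\Lambda$ the cross terms vanish, because $z$ is centered, so $\int z_+g_+\,d\Lambda=\|z\|_p^p$. Applying (3.3) pointwise gives $\int z_+g_+\,dQ\ge-\eta(p)\|z\|_p^p$. By Hölder's inequality,
$$\{c-(1-c)\eta(p)\}\|z\|_p^p\le\|M\Gamma z\|_p\,\|z\|_p^{p-1}.$$
This proves the first case, which always includes $p=2$.

If $P\le\bar C\Lambda$, then $|E[z_{\ell'}(q_{\ell'})|q_\ell]|\le\bar C\int|z_{\ell'}|$ for $\ell'\ne\ell$. Hence
$$\|M\Gamma z-z\|_\infty\le C\|z\|_2\le C\|M\Gamma z\|_2,$$
and (7.2) follows. ∎

The next lemma gives the first construction.

**Lemma 7.3:** *Let $0<1/p<\gamma$ and $U=[0,1/5]^d$. There are $c'\in(c,1)$ and $\rho>1$ such that for every large integer $J$ there are an absolutely continuous design $P_0\ge c'\Lambda$ with uniform marginals and a centered $F\in C^\infty(X)$ with the following properties.*

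*i) All components of $\Gamma_{P_0}F$ equal one function $\psi$, with $\|\psi\|_\infty\le C$. Also $\|F\|_1\le C$.*

*ii) $F$ and $\psi$ vanish on $U$, and $\Gamma_{P_0}\xi=\xi$ for every bounded centered function $\xi$ supported in $U$.*

*iii) $F=\rho^J$ on a neighborhood of $x^*$ of measure at least $\rho^{-pJ}/C$.*

*iv) $|F|_s\le C\rho^{J(1+p\alpha)}$, and $\|F\|_{H^m}\le C\rho^{J(1-p/2+pm/d)}$ for each fixed integer $m\ge d/2$.*

**Proof:** Write $\eta=\eta(p)$, and choose $c'\in(c,1)$ with $\vartheta=c'/(1-c')<\eta$.

*Step 1: an extremal vector.* Let $a$ attain the maximum in (3.3). Choose its sign so that $S=\sum a_\ell<0$ and $T=\sum a_\ell^{\langle p-1\rangle}>0$. The function $ST+\eta\sum|a_\ell|^p$ is differentiable, since $p>2$, and is minimized at $a$. Therefore
$$(p-1)|S|\,|a_\ell|^{p-2}=T+p\eta\,a_\ell^{\langle p-1\rangle}\qquad\text{for each }\ell .$$
This equation shows that no entry is zero, that every positive entry is larger in absolute value than every negative entry, and that $|S|/a_\ell>\eta$ when $a_\ell>0$. Put
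$$b_\ell=|a_\ell|^p\,(|S|/a_\ell-\vartheta).$$
Then $b_\ell$ has the sign of $a_\ell$, and $\sum b_\ell=(\eta-\vartheta)\sum|a_\ell|^p>0$.

The signs of $S$, $a_\ell$, $b_\ell$, and $\sum b_\ell$ survive rescaling and small perturbations of $a$, as does the comparison between positive and negative entries. So, taking $\rho>1$ close to one, we may assume that $|a_\ell|=\rho^{-k_\ell}$ for integers $k_\ell$ with minimum $0$ and maximum $\bar k$. For every integer $t\ge0$,
$$\beta_t=\sum_{\ell:\,k_\ell\le t}b_\ell>0,$$
because this sum contains either only positive terms, or all the positive terms and some of the negative ones.

*Step 2: a random vector.* Let $J\ge2\bar k$, and let $\kappa>0$ be a small constant. Define the distribution of $V\in\mathbb R^L$ by adding the following masses.

- For $\bar k\le j\le J$, each sign, and each of the $L$ cyclic shifts $a'$ of $a$, put mass $\kappa\rho^{-pj}$ at $\pm\rho^ja'$.
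- For $\bar k\le i\le J$ and each sign, put mass $\kappa\rho^{-pi}\beta_{J-i}/(L+\vartheta)$ at $\pm\rho^i\mathbf 1$.
- Put the remaining mass at $0$.

This distribution is invariant under cyclic shifts and under $V\mapsto-V$. Also $V_1=0$ implies $V=0$. The other values of $V_1$ are $\pm\rho^i$ for $0\le i\le J$. Each has probability between $\kappa\rho^{-pi}/C$ and $C\kappa\rho^{-pi}$, with $C$ independent of $\kappa$.

Let $v=\pm\rho^i$ with $\bar k\le i\le J$. There is one mass of the first kind with first coordinate $v$ for each $\ell$ such that $k_\ell\le J-i$. It has size $\kappa\rho^{-pi}|a_\ell|^p$, and the coordinates of its location sum to $vS/a_\ell$. Including the mass of the second kind gives
$$E\Big[\Big(\sum_\ell V_\ell+\vartheta V_1\Big)1(V_1=v)\Big]=v\kappa\rho^{-pi}(-\beta_{J-i}+\beta_{J-i})=0 .$$
If instead $|V_1|<\rho^{\bar k}$, all coordinates of $V$ are at most $\rho^{2\bar k}$ in absolute value. In every case, therefore,
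$$\Big|E\Big[\sum_\ell V_\ell\,\Big|\,V_1\Big]+\vartheta V_1\Big|\le C. \tag{7.3}$$

*Step 3: the design.* For each nonzero value $v$ of $V_1$, take a cube $I_v$ of volume $\Pr(V_1=v)$. The side lengths sum to at most $C\kappa^{1/d}$. For small $\kappa$ the cubes can therefore be placed disjointly in $[1/4,3/4]^d$, with $I_{\rho^J}$ centered at $x^*$. Let $I_0$ be the rest of $X$, and let $\iota_v$ map $X$ onto $I_v$ by scaling and translation.

Fix a $C^\infty$ function $\varphi:X\to[0,1]$ that vanishes near the boundary and equals one near $x^*$. Set $F=0$ on $I_0$ and $F(\iota_v(x))=v\varphi(x)$.

Take a grid on $X$ so fine that $\varphi$ varies by at most $\rho^{-J}$ on each cell. Independently of $V$, choose a cell uniformly at random, and then choose $W_1,\dots,W_L$ independently and uniformly in it. If $V\ne0$, put $q_\ell=\iota_{V_\ell}(W_\ell)$. If $V=0$, draw the $q_\ell$ independently and uniformly from $I_0$. The resulting distribution $Q$ is absolutely continuous, is cyclically invariant, and has uniform marginals. Let $P_0=c'\Lambda+(1-c')Q$.

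The function $F$ is centered by symmetry, so $\Gamma_{P_0}F=c'F+(1-c')\Gamma_QF$, and the components of this vector are equal. Under $Q$,
$$\Big|F_+(q)-\varphi(W_1)\sum_\ell V_\ell\Big|\le L .$$
Off $I_0$, conditioning on $q_1$ is the same as conditioning on $(V_1,W_1)$. So (7.3) gives $\|\Gamma_QF+\vartheta F\|_\infty\le C$. Since $c'=(1-c')\vartheta$, this bounds $\psi$. Also $\|F\|_1\le C\sum_i\rho^{i(1-p)}\le C$, which completes i).

Under $Q$, either all blocks are outside $I_0$, or all are independent and uniform on $I_0$. Since $U\subset I_0$, this gives ii). Part iii) is immediate.

Finally, $F$ is a sum of disjointly supported bumps of height $\rho^i$ on cubes of volume comparable to $\rho^{-pi}$. These have Hölder norm at most $C\rho^{i(1+p\alpha)}$ and $H^m$ norm at most $C\rho^{i(1-p/2+pm/d)}$. Both bounds increase geometrically in $i$, which gives iv). ∎

The second construction hides the sign of a small multiple of $F$. Fix a nonzero centered $\chi\in C^\infty(X)$ that vanishes near the boundary and has $|\chi|\le1$. For a cube $I$, let $\chi_I$ be the copy of $\chi$ on $I$ with the same height, extended by zero.

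**Lemma 7.4:** *Let $c<c'\le1$, and let $P_0\ge c'\Lambda$ have uniform marginals. Let $F$ be smooth and centered, and suppose that i) and ii) of Lemma 7.3 hold for some fixed cube $U$. For each integer $k\ge1$ there is $C$, depending on $(P_0,F)$ only through $c'$, $U$, and the bounds in i), with the following property. If*
$$0<\varepsilon\le C^{-1}\min\{n^{-\alpha(1+1/k)},\ 1/|F|_s\},$$
*then there are distributions $\mathbb P_{\theta,\omega}$ of $(y,q)$, indexed by $\theta=\pm1$ and by $\omega$ in a finite set, such that:*

*a) Each satisfies Assumptions 3.1–3.3, and its design is $P_0+f\Lambda$ for a function $f$ with $|f|\le c'-c$.*

*b) Its projection has $h_1=\theta\varepsilon(F+G_\omega)$. Here $|G_\omega|\le C$, and $G_\omega$ vanishes off $U$ and integrates to zero on every cell of a grid on $U$ whose mesh tends to zero as $n\to\infty$.*

*c) The averages over $\omega$ of $\mathbb P_{1,\omega}^n$ and of $\mathbb P_{-1,\omega}^n$ are within $1/2$ in total variation.*

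**Proof:** Choose a grid on $U$ whose number of cells is a multiple of $k$ and whose cell volume $v$ satisfies
$$n^{k+1}(L^2v)^k\le1/2,\qquad v\ge n^{-1-1/k}/C .$$
Divide the cells into $k$ layers of equal size. For signs $\omega=(\omega_I)$, put
$$\xi_0=\psi,\qquad \xi_j=\sum_{I\text{ in layer }j}\omega_I\chi_I\quad(1\le j\le k).$$
All of these functions are centered. For $j\ge1$, $\int\xi_j^2$ equals the constant $\nu=\lambda(U)\int\chi^2/k$. Define
$$f(q)=\tau\sum_{\ell\ne\ell'}\ \sum_{j=0}^{k-1}\xi_j(q_\ell)\,\xi_{j+1}(q_{\ell'}),$$
where the constant $\tau>0$ is so small that $|f|\le c'-c$. Then $P_\omega=P_0+f\Lambda$ satisfies Assumption 3.2.

For any bounded centered function $g$, integrating out the other blocks gives
$$\Gamma_{P_\omega}g=\Gamma_{P_0}g+(L-1)\tau\sum_{j=0}^{k-1}\Big(\xi_j\int\xi_{j+1}g+\xi_{j+1}\int\xi_jg\Big).$$
Take $g=F+\sum_{j=1}^ku_j\xi_j$, and write $t=(L-1)\tau\nu$ and $u_0=\nu^{-1}\int\psi F$. By i) and ii),
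$$\Gamma_{P_\omega}g=(1+tu_1)\psi+\sum_{j=1}^{k-1}\{u_j+t(u_{j-1}+u_{j+1})\}\xi_j+(u_k+tu_{k-1})\xi_k .$$
Set $u_1=-1/t$ and $u_{j+1}=-u_j/t-u_{j-1}$. Then $\Gamma_{P_\omega}g=\bar u\,\xi_k$, where $\bar u=u_k+tu_{k-1}$. The numbers $u_j$ and $\bar u$ are bounded by $C$ and do not depend on $\omega$.

Let $y$ take the values $\pm1$, with joint distribution
$$\mathbb P_{\theta,\omega}(\{y\}\times dq)=\tfrac12\big\{P_\omega(dq)+y\,\theta\varepsilon\bar u\,(\xi_k)_+(q)\,\Lambda(dq)\big\}.$$
This is nonnegative when $\varepsilon L|\bar u|\le c$. It has $E[y]=0$ and $E[y|q_\ell]=\theta\varepsilon\bar u\,\xi_k(q_\ell)$. By (3.2), $h_\ell=\theta\varepsilon g$ for every $\ell$. Also
$$|\varepsilon g|_s\le\varepsilon(|F|_s+Cv^{-\alpha})\le B .$$
This proves a) and b).

For c), use as base measure the product of $P_0$ and the uniform distribution on $\{\pm1\}$. One observation has density
$$1+\frac{d\Lambda}{dP_0}(q)\,\big\{f(q)+y\,\theta\varepsilon\bar u\,(\xi_k)_+(q)\big\}.$$
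This is a polynomial in $(\theta,\omega)$. Represent its nonconstant terms as edges of a graph whose vertices are the cells, a source, and a sink.

- A term in $\omega_I$, with $I$ in layer 1, joins the source to $I$.
- A term in $\omega_I\omega_{I'}$ joins two cells in adjacent layers.
- A term in $\theta\omega_I$, with $I$ in layer $k$, joins $I$ to the sink.

The coefficient of a term vanishes unless each cell named in it contains a block of the observation.

Expand the product of the $n$ densities. Each resulting term corresponds to a multigraph with at most one edge from each observation. It survives averaging over $\omega$ only if every cell has even degree, and it depends on $\theta$ only if the sink has odd degree. A connected component has an even number of vertices of odd degree. So in a surviving term that depends on $\theta$, a simple path joins the source to the sink. That path visits every layer, and hence has at least $k+1$ edges.

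The two averaged densities are therefore equal unless there are distinct observations $i_0,\dots,i_k$ such that each consecutive pair has blocks in a common cell. Given one observation, an independent observation has this relation to it with probability at most $L^2v$, because the marginals are uniform. Under every $\mathbb P^n_{\theta,\omega}$, the exceptional event thus has probability at most $n^{k+1}(L^2v)^k\le1/2$. ∎

The following standard testing bound will be used with this lemma. Suppose that a parameter is at least $\Delta$ whenever $\theta=1$ and at most $-\Delta$ whenever $\theta=-1$. The sign of any estimator is a test of $\theta$. By c), under one of the distributions the estimator errs by at least $\Delta$ with probability at least $1/4$.

**Proof of Theorem 4.1:** *Lower bound.* First take $P=\Lambda$, $y\in\{\pm1\}$, and $E[y|q]=\pm g(q_1)$. Here $g$ is a smooth centered bump around $x^*$, with support of volume $n^{-1/(2\alpha+1)}/C$ and with $g(x^*)=n^{-\alpha/(2\alpha+1)}/C$. For a small enough height, Assumption 3.3 holds and the Kullback–Leibler divergence between the two samples is at most $Cn\int g^2\le1/2$. This gives the usual lower bound $n^{-\alpha/(2\alpha+1)}/C$, which is all that is needed if $\gamma=0$.

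If $\gamma>0$, fix $p>1/\gamma$ and $k\ge1$. Take $(P_0,F)$ from Lemma 7.3, with $J$ the largest integer such that $\rho^{J(1+p\alpha)}\le n^{\alpha(1+1/k)}$. By iv), Lemma 7.4 applies with $\varepsilon=n^{-\alpha(1+1/k)}/C$. Since $x^*\notin U$, we have $h_1(x^*)=\theta\varepsilon\rho^J$. The minimax risk at $x^*$ is therefore at least
$$\varepsilon\rho^J/4\ \ge\ C^{-1}n^{-(1+1/k)\alpha^2/(\alpha+1/p)} .$$
Let $k\to\infty$ and $1/p\uparrow\gamma$ in the exponent. All the designs used have densities.

*Upper bound.* Fix $p\ge2$ with $1/p>\gamma$, and fix $r\ge2$. By Lemma 7.2, Lemma 8.1 supplies $K$, $\tilde h$, and $h^*$. With $\Pi_N$ the piecewise polynomial projection of Section 8 and $N\le K$, put $\hat h=\Pi_N\tilde h$. Then
$$\hat h-h=(\Pi_Nh-h)+\Pi_N(h^*-h)+\Pi_N(\tilde h-h^*).$$
By (8.1) and Lemma 8.1, the first two terms have supremum norms at most $CN^{-\alpha}$ and $CN^{1/p}K^{-\alpha}$.

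The third term is at most $C\sqrt N$ times the largest of its at most $CN$ coefficients in the cellwise orthonormal basis. Bounding that maximum by $r$th moments, its expected supremum norm is at most
$$CN^{1/r}(N/K)^{1/2}(1+K^{1/p-\alpha}).$$
Since $(N/K)^{1/2}\le(N/K)^{1/p}$, it follows that
$$E\|\hat h-h\|_\infty\le CN^{1/r}\big\{N^{-\alpha}+(N/K)^{1/2}+N^{1/p}K^{-\alpha}\big\}. \tag{7.4}$$
Take $N$ of order $n^b$, where $b=\min\{1/(2\alpha+1),\ \alpha/(\alpha+1/p)\}<1$. Because $K=n^{1-o(1)}$, the bound is at most $n^{-\alpha b+1/r+o(1)}$. Let $r\to\infty$ and $1/p\downarrow\gamma$ in the exponent. ∎

**Proof of Theorem 4.2:** The first pair of distributions in the preceding proof satisfies both a) and b), which gives the lower bounds. Under b), Lemma 7.2 holds for every $p\ge2$, so (7.4) gives the upper bound on letting $p\to\infty$.

Under a), use $N$, $b_j$, and $\Psi$ from Lemma 8.2. For each $(\ell,j)$, choose the weights that minimize $\Psi$ subject to (8.4). They depend only on the regressors. Put
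$$\hat h_\ell=\sum_jb_j\sum_iw_i^{\ell j}y_i,$$
truncated to $[-B,B]$, and put $\hat h=0$ if some constraint is infeasible.

Suppose that all the minima are at most the constant in Lemma 8.2. Apply (8.4) to $(\mu,\Pi_Nh)$. By a) and (8.1), the conditional mean of $\sum_iw_i^{\ell j}y_i$ is within $CN^{-1/2-\alpha}$ of $\int b_jh_\ell$. By Hoeffding's inequality and a union bound, the largest deviation of these sums from their conditional means has conditional expectation at most $C(\log n/n)^{1/2}$.

The conditional risk is then at most $C\{N^{-\alpha}+(N\log n/n)^{1/2}\}$, which has the stated order. The remaining event contributes $O(1/n)$. ∎

**Proof of Theorem 4.3:** Let $1/p>\gamma$. By (3.1), for each grid there is $z\in\mathcal Z$ with $M\Gamma z=M\Gamma h$, and
$$c\|z-Mh\|_2\le L\|h-Mh\|_2 .$$
So $z\to h$ in $L^2$ as the mesh tends to zero. By Lemma 7.2 and (3.2), $\|z\|_p\le C(E|y|^p)^{1/p}$. Fatou's lemma along a subsequence gives the same bound for $h$.

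If $1/p<\gamma$, apply Lemma 7.3 with some $p_0\in(1/\gamma,p)$ in place of $p$. Under $P_0$, let
$$y=C^{-1}\frac{d\Lambda}{dP_0}(q)\,\psi_+(q).$$
For large $C$ we have $|y|\le1$. Also $E[y|q_\ell]=\psi(q_\ell)/C$, so $h=F/C$. By iii), $\|h\|_p^p\ge\rho^{J(p-p_0)}/C$, which is unbounded in $J$. ∎

**Proof of Theorem 5.1:** Lemma 8.1 with $p=2$ gives
$$E|A(\tilde h)-A(h)|\le C(K^{-1/2}+K^{-\alpha}),$$
which is the upper bound.

For the lower bound, take two interior Lebesgue points at which $w$ has different values. Let $F$ be the difference of two small, equal, smooth bumps at these points. Then $F$ is centered, $\int wF\ne0$, and $F$ vanishes on some cube $U$. Taking $P=\Lambda$, $y\in\{\pm1\}$, and $E[y|q]=\pm F(q_1)/(C\sqrt n)$ gives the lower bound $n^{-1/2}/C$.

Next apply Lemma 7.4 with $P_0=\Lambda$, $c'=1$, $\psi=F$, and $\varepsilon=n^{-\alpha(1+1/k)}/C$. The designs have densities in $[c,2-c]$. By b), $|\int wG_\omega|$ is at most $C$ times the $L^1(U)$ distance from $w$ to its cell averages, which tends to zero. Thus
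$$A(h)=\theta\varepsilon\Big\{\int wF+o(1)\Big\}$$
uniformly in $\omega$, and the minimax risk is at least $\varepsilon/C$ for large $n$. Let $k\to\infty$ in the exponent. ∎

**Proof of Theorem 6.1:** The first step is a standard argument for widths (Pinkus, 1985). Take a grid on $X$ with between $2K$ and $CK$ cells. Consider the polytope of coefficients $t_I\in[-1,1]$ for which $\xi=\sum t_I\chi_I$ is orthogonal to $\mathcal S_K$ in $L^2(\lambda)$. At an extreme point, at most $K$ coefficients lie in $(-1,1)$. The corresponding $\xi$ has $\int\xi^2\ge1/C$ and $|\xi|_s\le CK^\alpha$. Let $h_\ell=K^{-\alpha}\xi/C$ for every $\ell$, and let $y=h_+(q)$.

Take $(P_0,F,\psi)$ from Lemma 7.3, with $\gamma-\epsilon<1/p<\gamma$. Define
$$P_1=P_0+\tau\sum_{\ell\ne\ell'}\psi(q_\ell)\xi(q_{\ell'})\,\Lambda,$$
where the constant $\tau>0$ is small enough for Assumption 3.2 to hold. Let $g$ and $g'$ be centered vectors with components in $\mathcal S_K$. Because $\xi$ is orthogonal to $\mathcal S_K$, we have $\int g_+g'_+\,d(P_1-P_0)=0$, while
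$$\int h_+g_+\,d(P_1-P_0)=\delta\langle\psi,g\rangle=\delta\int F_+g_+\,dP_0,\qquad \delta=(L-1)\tau\int\xi h_1\ge K^{-\alpha}/C .$$
By the normal equations, the values of $h^K$ under $P_1$ and $P_0$ differ by $\delta F^K$, where $F^K$ gives the series projection of $F_+$ under $P_0$.

By (3.1), Assumption 6.1, and iv),
$$\|F^K-F\|_2\le C\rho^{J(1-p/2)}(\rho^{pJ}/K)^{m/d}.$$
Let $J$ be the largest integer with $\rho^{pJ}\le K/C_1$, where $C_1$ is a large constant. If $\|F^K\|_\infty<\rho^J/2$, then iii) would give $\|F^K-F\|_2\ge\rho^{J(1-p/2)}/C$, contradicting the last display. So $\|F^K\|_\infty\ge K^{1/p}/C$. Under at least one of the two designs, $\|h^K-h\|_\infty\ge K^{1/p-\alpha}/C$. ∎

## 8. Useful Lemmas

This section constructs the estimators used for the upper bounds. For a grid on $X$ with $N$ cells, let $\mathcal P_N$ be the piecewise polynomials of degree less than $s$. Let $\Pi_N$ be the $L^2(\lambda)$ projection on $\mathcal P_N$, applied componentwise to vectors. Let $\{b_j\}$ be the orthonormal basis obtained by rescaling a fixed polynomial basis to each cell, so that $|b_j|\le C\sqrt N$.

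Rescaling to a single cell and Taylor's theorem give, for $1\le p\le r\le\infty$ and $v\in\mathcal P_N$,
$$\|\Pi_Ng\|_p\le C\|g\|_p,\qquad\|v\|_r\le CN^{1/p-1/r}\|v\|_p,\qquad\|g-\Pi_Ng\|_\infty\le CN^{-\alpha}|g|_s. \tag{8.1}$$

**Lemma 8.1:** *Fix $2\le p<\infty$. Consider the distributions that satisfy Assumptions 3.1–3.3, and satisfy (7.2) for every grid with a given constant. For $K$ of order $n/(\log n)^3$ there is an estimator $\tilde h$ with the following property. For each such distribution there is a nonrandom $h^*$ with $\|h^*-h\|_p\le CK^{-\alpha}$ such that, for each fixed $r\ge2$, all large $n$, and all square integrable $g$,*
$$\big(E|\langle\tilde h-h^*,g\rangle|^r\big)^{1/r}\le CK^{-1/2}(1+K^{1/p-\alpha})\|g\|_2 .$$
*The constants and the threshold for $n$ are uniform over these distributions.*

**Proof:** *Step 1: a stable discretization.* Divide each cell of a grid with $K$ cells into $D^d$ subcells, where $D$ is a large constant. Define $\mathcal Z$ and $M$ for the finer grid, and let $\bar M$ average over subcells without centering. For $v\in\mathcal P_K$,
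$$\|v-\bar Mv\|\le(C/D)\|v\|$$
in every $L^r$ norm, with $C$ independent of $D$. For large $D$, the map $\Pi_K\bar M$ therefore has a bounded inverse on $\mathcal P_K$. On step functions define
$$Rz=z+(I-\bar M)(\Pi_K\bar M)^{-1}\Pi_Kz .$$
The operator $R$ preserves integrals, satisfies $\|Rz-z\|\le(C/D)\|z\|$ in every $L^r$ norm, and has $R\bar Mv=v$ for $v\in\mathcal P_K$. By (8.1), $\|RMh-h\|_\infty\le CK^{-\alpha}$.

Let $T=M\Gamma R$, acting on $\mathcal Z$. It differs from $M\Gamma$ by $O(1/D)$ in operator norm. By (3.1) and (7.2), we may fix $D$ so that $\|R\|_{2\to2}\le2$ and
$$\langle Tz,z\rangle\ge\tfrac c2\|z\|_2^2,\qquad\|Tz\|_2\le2L\|z\|_2,\qquad\|z\|_p\le C\|Tz\|_p .$$
With $\tau=c/(8L^2)$, it follows that
$$\|I-\tau T\|_{2\to2}\le\sigma=\{1-c^2/(16L^2)\}^{1/2}<1 .$$

Let $z^*\in\mathcal Z$ solve $Tz^*=M\Gamma h$, and put $h^*=Rz^*$. Since $T(z^*-Mh)=M\Gamma(h-RMh)$, we have $\|z^*-Mh\|_p\le CK^{-\alpha}$. Using (8.1) on the finer grid,
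$$\|h^*-h\|_p\le CK^{-\alpha},\qquad\|h^*\|_\infty\le CH,\quad\text{where }H=1+K^{1/p-\alpha}. \tag{8.2}$$

*Step 2: the estimator.* Split the sample into $\bar t=\lceil(\log n)^2\rceil$ batches of size $n_1=\lfloor n/\bar t\rfloor$, numbered from zero. Then $K/n_1\to0$. Start at $z_0=0$ and put $z_{t+1}=z_t+\tau d_t$, where $d_t\in\mathcal Z$ is defined by
$$\langle d_t,g\rangle=\frac1{n_1}\sum_{i\text{ in batch }t}g_+(q_i)\{y_i-(Rz_t)_+(q_i)\}\qquad\text{for all }g\in\mathcal Z .$$
The estimator is $\tilde h=Rz_{\bar t}$.

Given the earlier batches, $d_t$ has mean $T(z^*-z_t)$. This uses only (3.2), and does not require an additive regression. Let $\zeta_t$ be $d_t$ minus this mean, and let $e_t=z_t-z^*$. Then
$$e_t=(I-\tau T)^te_0+\tau\sum_{j<t}(I-\tau T)^{t-1-j}\zeta_j,\qquad\|e_0\|_2\le C. \tag{8.3}$$

*Step 3: moments.* Define
$$E_t=\sup_{g\in\mathcal Z,\ \|g\|_2\le1}\big(E|\langle e_t,g\rangle|^r\big)^{1/r},\qquad W_t=1+\sup_{x\in X^L}\big(E|(Rz_t)_+(x)|^r\big)^{1/r}.$$
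The linear functional $z\mapsto(Rz)_+(x)$ has norm at most $C\sqrt K$ on $\mathcal Z$. By (8.2), $W_t\le C(H+\sqrt KE_t)$.

Rosenthal's (1970) inequality bounds the $r$th absolute central moment of an average of $n_1$ independent copies of $Y$ by
$$C\{n_1^{-r/2}(EY^2)^{r/2}+n_1^{1-r}E|Y|^r\}.$$
Apply it conditionally on the earlier batches. Then integrate over those batches, using Minkowski's integral inequality for the first term. For nonrandom $g\in\mathcal Z$ this gives
$$E|\langle\zeta_j,g\rangle|^r\le CW_j^r\{n_1^{-r/2}\|g\|_2^r+n_1^{1-r}\|g\|_r^r\}\le CW_j^rn_1^{-r/2}\|g\|_2^r,$$
where the last step uses $\|g\|_r^r\le CK^{r/2-1}\|g\|_2^r$ and $K\le n_1$.

By (8.3) and the triangle inequality, there is a constant $C_1$ such that
$$E_t\le C_1\Big\{\sigma^t+Hn_1^{-1/2}+(K/n_1)^{1/2}\sum_{j<t}\sigma^{t-1-j}E_j\Big\}.$$
Because $K/n_1\to0$, induction on $t$ gives $E_t\le2C_1(\sigma^{t/2}+Hn_1^{-1/2})$ for large $n$. Hence $E_{\bar t}\le CHK^{-1/2}$. The conclusion follows from $\tilde h-h^*=Re_{\bar t}$ and $\|R\|_{2\to2}\le2$. ∎

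For the last lemma, let $\mathcal W$ be the space of pairs $u=(u_0,v)$, where $u_0\in\mathbb R$ and $v$ is a centered vector with components in $\mathcal P_N$. Write $u_+=u_0+v_+$ and $\|u\|_\infty=|u_0|+\|v\|_\infty$. Give $\mathcal W$ the inner product $\int u_+u'_+\,d\Lambda=u_0u_0'+\langle v,v'\rangle$.

**Lemma 8.2:** *Suppose that Assumptions 3.1 and 3.2 hold and that $N$ is of order $(n/\log n)^{1/(2\alpha+1)}$. With probability at least $1-C/n$, for every $(\ell,j)$ there are weights $w_1,\dots,w_n$ such that*
$$\sum_iw_iu_+(q_i)=\int b_jv_\ell\qquad\text{for all }u=(u_0,v)\in\mathcal W, \tag{8.4}$$
*and*
$$\Psi(w)=\sqrt N\sum_i|w_i|+\Big(n\sum_iw_i^2\Big)^{1/2}\le C .$$

**Proof:** By Assumption 3.2, each $q_i$ may be regarded as drawn from $\Lambda$ with probability $c$. Except on an event of exponentially small probability, at least $n_1=\lfloor cn/2\rfloor$ observations are drawn in this way. Use the first $n_1$ of them, which are i.i.d. with distribution $\Lambda$, and give all others weight zero. Only existence is claimed, so these observations need not be identifiable from the data.

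Define $\hat G$ on $\mathcal W$ by $\langle\hat Gu,u'\rangle=n_1^{-1}\sum_iu_+(q_i)u'_+(q_i)$. It is an average of i.i.d. positive semidefinite matrices with mean $I$, whose dimension and norm are at most $CN$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\Pr(\|\hat G-I\|_{2\to2}>t)\le CN\exp\{-n_1t^2/(CN)\},\qquad 0<t<1 .$$
So with probability at least $1-C/n$, and for large $n$,
$$\|\hat G-I\|_{2\to2}\le C(N\log n/n)^{1/2}\le n^{-\epsilon}$$
for some fixed $\epsilon>0$. Work on this event. Applying the bound to indicator functions shows that, for each block, each cell contains at most $2n_1/N$ of the observations.

For numbers $a=(a_i)$, let $d(a)\in\mathcal W$ represent the functional $u\mapsto n_1^{-1}\sum_ia_iu_+(q_i)$. Its constant part is the mean of the $a_i$. Its $\ell$th component is the centered version of
$$\sum_jb_j\,n_1^{-1}\sum_ia_ib_j(q_{i\ell}).$$
The cell counts imply $\|d(a)\|_\infty\le C\max|a_i|$. In particular, $\|I-\hat G\|_{\infty\to\infty}\le C$.

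By (8.1), we also have $\|(I-\hat G)^t\|_{\infty\to\infty}\le C\sqrt Nn^{-\epsilon t}$. In the Neumann series for $\hat G^{-1}$, use the first of these bounds for $t\le1/\epsilon$ and the second for larger $t$. This gives $\|\hat G^{-1}\|_{\infty\to\infty}\le C$.

Let $\beta\in\mathcal W$ have $\ell$th component $b_j-\int b_j$ and all other parts zero. Put
$$w_i=(\hat G^{-1}\beta)_+(q_i)/n_1 .$$
Then (8.4) holds, and $\sum w_i^2=\langle\beta,\hat G^{-1}\beta\rangle/n_1\le C/n$. With $a_i=\operatorname{sgn}(w_i)$,
$$\sum_i|w_i|=\langle\beta,\hat G^{-1}d(a)\rangle\le C\int|b_j|\le CN^{-1/2}.\qquad∎$$
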